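\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\W}{\mathscr{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\Er}{E_{\mathrm{r}}}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{fact}[theo]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{The Reliability Function of Compound Classical-Quantum Channels at High Rates}
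\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
At high rates, the error exponent of a known classical-quantum channel is governed by the Petz--Augustin information. If the channel is only known to lie in a given family, the classical rule is to take the worst member of the family for each input distribution. This rule fails for quantum outputs.

This paper finds its replacement for every family with a finite input alphabet and finite-dimensional output states whose eigenvalues are bounded below by a positive constant. Firstly, we prove a sphere-packing bound and a random coding bound at all positive rates, and show that they coincide on an explicit interval of rates ending at the compound capacity. The exponent is a minimax over paths and involves no tensor powers. It has the familiar form, except that the channel moves with the R\'enyi order through means defined by Devinatz's factorization. Secondly, we allow a different target exponent for each member of the family. For targets below an explicit threshold, we characterize those that one code can meet simultaneously. As an application, if the Augustin mean does not commute with the output states, then uncertainty between just two arbitrarily close unitary rotations of a channel strictly lowers its constant composition sphere-packing exponent.
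\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

The reliability function of a channel is the best exponential rate at which the decoding error can vanish at a given transmission rate $R$. For a classical-quantum channel $W:x\mapsto W_x$ and codes of composition $P$, it is bounded above by the sphere-packing exponent \cite{Dal13,DW17,CHT19}
\begin{equation}\label{eq:known}
\Esp(R,P;W):=\sup_{s\ge0}\left\{E_0^{\mathtt a}(s,P;W)-sR\right\}.
\end{equation}
Here $E_0^{\mathtt a}$ is the auxiliary function of the Petz--Augustin information, whose analytic properties were developed by Cheng, Gao and Hsieh \cite{CGH22}. Renes \cite{Ren25} and Li and Yang \cite{LY25} proved that the bound, maximized over $P$, is attained above a critical rate. Cheng and Liu \cite{CL25} gave one-shot and constant composition versions. In all these results the decoder is built from an exact description of $W$.

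A \emph{compound channel} drops this assumption. One encoder and one decoder must serve every member of a family $\W$. For classical channels, the maximum mutual information decoder shows that ignorance of the channel costs nothing at high rates \cite{CK11}. The exponent for composition $P$ is then
\begin{equation}\label{eq:classical}
\inf_{W\in\W}\ \sup_{s\ge0}\left\{E_0^{\mathtt a}(s,P;W)-sR\right\}.
\end{equation}
For quantum outputs, the capacity keeps its classical form $C=\max_P\inf_{W\in\W}I(P,W)$ \cite{BB09,Hay09}. The exponent does not: Watanabe, Hayashi, Matsuura and Cheng \cite{WHMC26} recently showed that universal coding can be strictly less reliable than coding for a known channel. A similar effect occurs in composite hypothesis testing. There, Mosonyi, Szil\'agyi and Weiner \cite{MSW22} and Frenkel, Mosonyi, Vrana and Weiner \cite{FMVW25} obtained improved converse bounds from matrix geometric means, and Hayashi and Fang \cite{HF26} found exact exponents for certain symmetric families. To our knowledge, no formula was available for the reliability of a general compound classical-quantum channel.

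The main contribution of this paper is such a formula at high rates. We assume that the input alphabet is finite, that the outputs are $d\times d$ density matrices, and that all their eigenvalues are at least $\kappa>0$. The family is otherwise arbitrary. A \emph{schedule} $\omega$ assigns members of $\W$ to the points of a subset of the unit circle, of normalized measure $\alpha=1/(1+s_\omega)$. Matrix spectral factorization turns it into one subnormalized channel $W^\omega$ on the same output space. The replacement for \eqref{eq:classical} is
\begin{equation}\label{eq:main}
\Esp(R,P)=\inf_{\gamma}\ \sup_{\omega\in\gamma}\left\{E_0^{\mathtt a}(s_\omega,P;W^\omega)-s_\omega R\right\},
\end{equation}
where $\gamma$ runs over continuous paths of schedules from $s=0$ to $s=\infty$. Paths that use a single channel give \eqref{eq:classical}.

We prove that the reliability lies between
\[
\max_P\inf_{\delta\ge0}\{\Esp(R+\delta,P)+\delta\}\quad\text{and}\quad\max_P\Esp(R,P)
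\]
at every rate $R>0$. The two bounds agree whenever $(C-R)\log(1/\kappa)\le2d^2\kappa^2R^3$ (Theorem~\ref{theo:main}). For a single channel they are the usual random coding and sphere-packing exponents. We also let the required exponent $a(W)$ depend on the channel, as in the competitive approach to universal decoding \cite{FM02}. For $0\le a\le2(d\kappa R)^2$, we determine exactly which functions $a$ can be met by one sequence of codes (Theorem~\ref{theo:profile}).

Our starting point is a device from \cite{CGH22}. Tensor powers do not form a convex set, but Devinatz's factorization interpolates between them without leaving that set. In \cite{CGH22} this is applied to two reference states, to prove concavity of auxiliary functions. We apply it to the channels as well, and show that the resulting inequalities are the only constraints on the binary test behind the sphere-packing bound (Proposition~\ref{prop:test}). The proof uses Poletsky's theorem on analytic discs and H\"ormander's $L^2$ estimate.

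Two more steps lead from tests to codes. Already \eqref{eq:classical} need not be convex in $R$, so the exponent cannot in general be the Legendre transform of an auxiliary function. We therefore prove a random coding bound that treats each ``joint type'' separately (Proposition~\ref{prop:rcu}). Here a joint type pairs an eigenvalue level of the averaged channel with a Young diagram. A puncturing argument then controls the slope of $\Esp$ near capacity and closes the gap between the bounds (Lemma~\ref{lemm:puncture}).

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:factor} collects the analytic tools. Section~\ref{sec:augustin} defines \eqref{eq:main} and relates it to hypothesis testing. The coding theorems are proved in Section~\ref{sec:reliability}. Section~\ref{sec:application} applies them to a family of two channels, and Section~\ref{sec:conclusions} lists open problems.

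\section{Preliminaries and Notation}\label{sec:prelim}

Let $\X$ be a finite alphabet and $\mathcal H=\mathbb C^d$, $d\ge2$. We write $M_d$ for the $d\times d$ matrices and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. A state is \emph{faithful} if it is invertible, and a \emph{test} is an operator $0\le T\le\1$. Logarithms are natural. For $Z=(Z_x)_{x\in\X}$ and $\bx\in\X^n$, put $Z_{\bx}:=Z_{x_1}\otimes\cdots\otimes Z_{x_n}$.

We identify $\T=\mathbb R/\mathbb Z$ with the unit circle through $t\mapsto\e^{2\pi\ii t}$, and write $|I|$ for the measure of $I\subset\T$. Bounded holomorphic functions on the unit disc are identified with their boundary values $f(t)$, while $f(0)$ always means the value at the center of the disc. Let $k_I$ be the holomorphic function with $k_I(0)=|I|$ whose real part is the Poisson integral of the indicator of $I$. If $B>0$, then $B^{k_I/2}$ and its inverse are bounded and holomorphic. The boundary value of $B^{k_I/2}$ is unitary off $I$, and on $I$ it is $B^{1/2}$ times a unitary commuting with $B$.

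\subsection{Augustin information}
For positive definite matrices $V=(V_x)$, a distribution $P$ on $\X$, and $s=(1-\alpha)/\alpha$ with $0<\alpha\le1$, put
\[
E_0^{\mathtt a}(s,P;V):=\frac1\alpha\inf_{\sigma}\Big\{-\sum_xP(x)\log\Tr\big[V_x^\alpha\sigma^{1-\alpha}\big]\Big\},
\]
where $\sigma$ runs over faithful states. We do not normalize by $\Tr V_x$. For a channel $W$, this is $s$ times the Petz--Augustin information of order $\alpha$. In particular it is at most $sI(P,W)$, where $I(P,W)$ is the Holevo information, and it is concave in $s\ge0$ \cite{MO17,CGH22}.

\subsection{Compound channels}
Throughout, $\W$ is a nonempty set of channels $W=(W_x)_{x\in\X}$ with
\begin{equation}\label{eq:kappa}
W_x\ge\kappa\1\qquad(W\in\W,\ x\in\X)
\end{equation}
for some $\kappa>0$. A code $\mathcal C$ of length $n$ and size $M$ consists of codewords $\bx(1),\dots,\bx(M)$ and a POVM $\{\Lambda_m\}$. Its error on $W$ is
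\[
\eps(\mathcal C,W):=\frac1M\sum_m\Tr\big[W_{\bx(m)}(\1-\Lambda_m)\big].
\]
Let $\eps^\star(n,R)$ be the infimum of $\sup_{W\in\W}\eps(\mathcal C,W)$ over codes of length $n$ with $M\ge\e^{nR}$. A \emph{profile} is a bounded function $a:\W\to\mathbb R$. It is \emph{achievable at rate $R$} if some codes $\mathcal C_n$ of length $n$ and size at least $\e^{nR}$ satisfy
\begin{equation}\label{eq:achievable}
\sup_{W\in\W}\e^{na(W)}\eps(\mathcal C_n,W)\le\e^{o(n)}.
\end{equation}

We use two standard facts. The first is Schur--Weyl duality. Let $Q_j$ be the isotypic projections of the symmetric group on $\mathcal H^{\otimes n}$, and let $D_j$ be the dimension of the corresponding irreducible representation. There are at most $(n+1)^d$ indices $j$, and $\Tr Q_j\le(n+1)^{d^2}D_j$. Every permutation invariant state is at most $(n+1)^{d^2}$ times a mixture of states $\sigma^{\otimes n}$ \cite{CKR09,Hay09}. Hence every test satisfies
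\begin{equation}\label{eq:definetti}
\Tr[Q_jT]\le(n+1)^{2d^2}D_j\sup_\sigma\Tr[\sigma^{\otimes n}T].
\end{equation}
The second is Gao's union bound \cite{Gao15}: for projections $\Pi_1,\dots,\Pi_k$ and $\rho\ge0$,
\begin{equation}\label{eq:union}
\Tr\rho-\Tr[\Pi_k\cdots\Pi_1\rho\,\Pi_1\cdots\Pi_k]\le4\sum_i\Tr[\rho(\1-\Pi_i)].
\end{equation}

\section{Spectral Factorization and Interpolation}\label{sec:factor}

We rely on three classical theorems.

\begin{fact}[Wiener--Masani \cite{WM57}, Devinatz \cite{Dev61}]\label{fact:dev}
Let $A:\T\to M_d$ be measurable, with $c\1\le A\le c'\1$ for some $c,c'>0$. There is a holomorphic function $u$ on the disc, bounded together with its inverse, such that $uu^*=A$ almost everywhere on $\T$. It is unique up to a constant unitary factor on the right.
\end{fact}

Transposition gives a factorization $A=v^*v$ of the same kind. We write $G(A):=u(0)u(0)^*$.

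\begin{fact}[Poletsky \cite{Pol91}; see also \cite{BS92}]\label{fact:pol}
Let $h:\mathbb C^N\to[-\infty,\infty)$ be upper semicontinuous. Let $U(Z)$ be the infimum of $\int h(f(t))\dd t$ over maps $f$ holomorphic near the closed disc with $f(0)=Z$. Then $U$ is plurisubharmonic or identically $-\infty$.
\end{fact}

\begin{fact}[H\"ormander {\cite[Theorem 4.4.2]{Hor90}}]\label{fact:hor}
Let $\varphi$ be plurisubharmonic on $\mathbb C^N$, and let $g$ be a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2\e^{-\varphi}<\infty$. Then $\bar\partial w=g$ has a solution with $\int|w|^2\e^{-\varphi}(1+|z|^2)^{-2}\le\int|g|^2\e^{-\varphi}$.
\end{fact}

The next two lemmas are standard. The second is the interpolation step of \cite{CGH22}, written for an arbitrary subset of the circle.

\begin{lemm}[Properties of $G$]\label{lemm:G}
The following hold.
\begin{enumerate}[(a)]
\item If $w$ and $w^{-1}$ are bounded and holomorphic, then $G(wAw^*)=w(0)G(A)w(0)^*$.
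\item $\left(\int A^{-1}\dd t\right)^{-1}\le G(A)\le\int A\dd t$.
\item If $\kappa\1\le A,A'\le\1$, and $A=A'$ outside a set of measure $\delta$, then $G(A)\ge\kappa^\delta G(A')$.
\end{enumerate}
\end{lemm}
\begin{proof}
Item (a) follows from uniqueness, and the upper bound in (b) from Parseval's identity. For a vector $\xi\neq0$, we have Szeg\H o's formula
\[
\log\langle\xi,G(A)^{-1}\xi\rangle=\min_{f(0)=\xi}\int\log\langle f,A^{-1}f\rangle\dd t,
\]
with $f$ bounded and holomorphic. Indeed, $\log\|u^{-1}f\|^2$ is subharmonic, and $f=u\,u(0)^{-1}\xi$ gives equality. Taking $f$ constant and using Jensen's inequality proves the lower bound in (b). Replacing $A'$ by $A$ raises the integral by at most $\delta\log(1/\kappa)$, which proves (c).
\end{proof}

\begin{lemm}[Interpolation of Reference States]\label{lemm:interp}
Let $v$ be a factor as above, with $v^*v=\1$ on $I$ and $\Tr[v^*v]=1$ off $I$. Then $v(0)^*v(0)\le\sigma^{1-|I|}$ for some faithful state $\sigma$.
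\end{lemm}
\begin{proof}
Put $B=v(0)^*v(0)>0$. For a faithful state $\rho$, the function $v\rho^{k_I/2}$ has Hilbert--Schmidt norm one almost everywhere on $\T$. Hence $\Tr[B\rho^{|I|}]\le1$. By duality, the Schatten norm of $B$ of order $1/(1-|I|)$ is at most one, which is the claim.
\end{proof}

\section{Augustin Information of a Compound Channel}\label{sec:augustin}

In this section we define the exponent \eqref{eq:main}, record its elementary properties, and show that it solves a testing problem.

\begin{defn}[Schedules and Paths]
A \emph{schedule} $\omega$ consists of a measurable set $I\subset\T$ and a measurable map $t\mapsto W(t)\in\W$ on $I$ with finitely many values. Put $\alpha=\alpha(\omega):=|I|$ and
\begin{align*}
G_x(\omega)&:=G(A_x),\qquad A_x(t):=\begin{cases}W_x(t),&t\in I,\\ \1,&t\notin I,\end{cases}\\
\Phi(\omega,P)&:=\inf_\sigma\Big\{-\sum_xP(x)\log\Tr\big[G_x(\omega)\sigma^{1-\alpha}\big]\Big\}.
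\end{align*}
The distance between two schedules is the measure of the set on which they differ, including the points where only one is defined. A \emph{path} is a continuous family $\gamma=(\omega_\tau)_{0\le\tau\le1}$ with $\alpha(\omega_0)=1$ and $\alpha(\omega_1)=0$.
\end{defn}

By Lemma~\ref{lemm:G}, $G_x$ is continuous in $\omega$, and $\kappa^\alpha\1\le G_x(\omega)\le\1$. For $\alpha>0$, set $W^\omega_x:=G_x(\omega)^{1/\alpha}$ and $s_\omega:=(1-\alpha)/\alpha$. Then $\Phi(\omega,P)/\alpha=E_0^{\mathtt a}(s_\omega,P;W^\omega)$. If $W(t)=W$ is constant, the factor is $W_x^{k_I/2}$, and $W^\omega=W$.

For $R>0$ we define
\begin{align}
\Esp(R,P)&:=\inf_\gamma\ \sup_{\omega\in\gamma,\ \alpha(\omega)>0}\frac{\Phi(\omega,P)-(1-\alpha)R}{\alpha},\label{eq:Esp}\\
\Er(R,P)&:=\inf_{\delta\ge0}\left\{\Esp(R+\delta,P)+\delta\right\}.\label{eq:Er}
\end{align}
Let $\Esp(R)$ and $\Er(R)$ be their suprema over $P$.

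\begin{prop}[Properties of the Exponent]\label{prop:basic}
Let $R>0$.
\begin{enumerate}[(a)]
\item $0\le\Esp(R,P)\le\inf_{W\in\W}\Esp(R,P;W)$. The second inequality is an equality if $\W$ has one element.
\item $\Esp(R,P)\le\log(1/\kappa)\,(C-R)_+/R$.
\item $\Esp(R,P)$ and $\Er(R,P)$ are Lipschitz in $P$, uniformly in $R$.
\end{enumerate}
\end{prop}
\begin{proof}
At $\alpha=1$ we have $\Tr G_x\le1$ by Lemma~\ref{lemm:G}(b), so $\Phi\ge0$. Paths that use one channel give the upper bound in (a). If $\W=\{W\}$, then $W^\omega=W$ for all $\omega$, and every path takes every value of $\alpha$. This proves (a).

Since $1\le\Tr\sigma^{1-\alpha}\le d^\alpha$, we have
\[
-\alpha\log d\le-\log\Tr[G_x(\omega)\sigma^{1-\alpha}]\le\alpha\log(1/\kappa).
\]
This proves (c). It also shows that only $s\le\log(1/\kappa)/R$ can contribute a positive value to \eqref{eq:known}. Now (b) follows from (a) and $E_0^{\mathtt a}(s,P;W)\le sI(P,W)$.
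\end{proof}

For a profile $a$, put
\[
F(\omega):=\Phi(\omega,P)-(1-\alpha)R-\int_Ia(W(t))\dd t .
\]
We call $(a,R,P)$ \emph{admissible} if there is no path on which $F<0$ everywhere. At $\alpha=0$ we have $F=-R<0$. So, for constant $a$,
\begin{equation}\label{eq:constant}
a<\Esp(R,P)\ \Longrightarrow\ (a,R,P)\text{ is admissible}\ \Longrightarrow\ a\le\Esp(R,P).
\end{equation}

\begin{prop}[Admissibility and Testing]\label{prop:test}
Let $a$ be a profile and $R>0$. Let $\bx\in\X^n$ have type $P_n$, where $P_n\to P$. Consider the conditions
\begin{equation}\label{eq:test}
\sup_{W\in\W}\e^{na(W)}\Tr[W_\bx(\1-T_n)]\le\e^{o(n)},\qquad
\sup_\sigma\e^{nR}\Tr[\sigma^{\otimes n}T_n]\le\e^{o(n)} .
\end{equation}
\begin{enumerate}[(a)]
\item If tests $T_n$ satisfy \eqref{eq:test} along an infinite sequence of lengths, then $(a,R,P)$ is admissible.
\item If $(a,R,P)$ is admissible, then there are tests $T_n$, for all $n$, satisfying \eqref{eq:test}.
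\end{enumerate}
\end{prop}

The idea is as follows. A test splits the polynomial $\Tr Z_\bx$ into two parts, each of which is controlled by one of the two errors. Consider the affine space
\[
\A:=\{Z=(Z_x):Z_x\in M_d,\ \Tr Z_x=1\}.
\]
On $\A$, the first part must change from $0$ to $1$. A path with $F<0$ gives a curve along which it cannot change. If there is no such path, a cutoff function makes the change, and Fact~\ref{fact:hor} corrects the cutoff to a polynomial. We write $n_x:=nP_n(x)$.

\begin{proof}[Proof of Proposition~\ref{prop:test}(a)]
Suppose that $F<0$ on a path $(\omega_\tau)$. Let $F(\omega,\sigma)$ be obtained from $F(\omega)$ by evaluating at $\sigma$ instead of taking the infimum. It is jointly continuous, and it is convex in $\sigma$ because $\sigma\mapsto\sigma^{1-\alpha}$ is operator concave. A partition of unity therefore gives a continuous family of faithful states $\sigma_\tau$, and some $\delta>0$, with $F(\omega_\tau,\sigma_\tau)\le-2\delta$. With $\alpha=\alpha(\omega_\tau)$, put
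\[
N_x(\tau,Z):=\Tr\big[Z_x^*G_x(\omega_\tau)^{-1}Z_x\sigma_\tau^{\alpha-1}\big],\qquad
Z_x(\tau):=\frac{G_x(\omega_\tau)\sigma_\tau^{1-\alpha}}{\Tr[G_x(\omega_\tau)\sigma_\tau^{1-\alpha}]} .
\]
Then $Z(\tau)$ is a continuous curve in $\A$, and $N_x(\tau,Z(\tau))=1/\Tr[G_x(\omega_\tau)\sigma_\tau^{1-\alpha}]$. By uniform continuity, there is $r>0$ such that
\begin{equation}\label{eq:tube}
\sum_xP(x)\log N_x(\tau,Z)-(1-\alpha)R-\int_Ia(W(t))\dd t\le-\delta
\end{equation}
whenever $Z\in\A$ is within distance $r$ of $Z(\tau)$. The numbers $\log N_x(\tau,Z)$ are uniformly bounded there.

Put $p(Z):=\Tr[(\1-T_n)Z_\bx]$ and $q(Z):=\Tr[T_nZ_\bx]$, so that $p+q=\prod_x(\Tr Z_x)^{n_x}$. By the Cauchy--Schwarz inequality and \eqref{eq:test}, for all $Z\in M_d^\X$,
\begin{equation}\label{eq:pq}
|p(Z)|^2\le\e^{-na(W)+o(n)}\prod_x\|W_x^{-1/2}Z_x\|_2^{2n_x},\qquad
|q(Z)|^2\le\e^{-nR+o(n)}\prod_x\|Z_x\sigma_\tau^{-1/2}\|_2^{2n_x}.
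\end{equation}
These bounds are uniform in $W$ and $\tau$.

Let $\partial$ be the derivative along a traceless matrix of unit norm in a block $y$ with $n_y\ge1$. Then $\partial p=-\partial q$. Each derivative is a sum of $n_y$ traces in which one factor $Z_y$ is replaced by that matrix. The matrices $W_y^{-1}$ and $\sigma_\tau^{-1}$ are uniformly bounded. Hence $\partial p$ satisfies \emph{both} bounds in \eqref{eq:pq}, with $n_y$ replaced by $n_y-1$.

Fix $\tau$ and $Z$ as in \eqref{eq:tube}. Let $u_x$ be the factor that defines $G_x(\omega_\tau)$, and let $v=\sigma_\tau^{k_{\T\setminus I}/2}$. Consider the disc
\[
f_x(z):=u_x(z)\,u_x(0)^{-1}Z_x\,v(0)^{-1}v(z),\qquad f(0)=Z.
\]
On $I$ we have $\|W_x(t)^{-1/2}f_x(t)\|_2^2=N_x(\tau,Z)$. Off $I$ we have $\|f_x(t)\sigma_\tau^{-1/2}\|_2^2=N_x(\tau,Z)$. Apply the first bound for $\partial p$ on $I$ and the second off $I$. Since $\log|\partial p\circ f|$ is subharmonic and $P_n\to P$, inequality \eqref{eq:tube} gives
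\[
|\partial p(Z)|^2\le\e^{-n\delta+o(n)}.
\]
The points $Z(0)$ and $Z(1)$ are joined by a polygonal line, independent of $n$, within distance $r$ of the curve. Hence $p(Z(1))-p(Z(0))\to0$.

At $\tau=0$ the set $I$ has full measure, so the same subharmonicity argument applies to $p$ itself and gives $p(Z(0))\to0$. At $\tau=1$ the set $I$ is null, and it gives $q(Z(1))\to0$. This contradicts $p+q=1$ on $\A$.
\end{proof}

For part (b) we need to turn an arbitrary operator into a test. The following lemma is an operator form of the harmonic mean bound of Cheng and Liu \cite{CL26}.

\begin{lemm}[From Operators to Tests]\label{lemm:graph}
For every operator $X$ there is a test $T$ with $\1-T\le2X^*X$ and $T\le2(\1-X)(\1-X)^*$.
\end{lemm}
\begin{proof}
Let $V=\1-2X$, and let $\Pi$ be the projection onto the graph $\{(\xi,V\xi)\}$. The orthogonal complement of the graph is $\{(-V^*\xi,\xi)\}$. Put $T=\iota^*\Pi\iota$, where $\iota\xi=(\xi,\xi)/\sqrt2$. Then $\langle\xi,(\1-T)\xi\rangle$ is the squared distance from $\iota\xi$ to the graph, so it is at most $\frac12\|\xi-V\xi\|^2=2\|X\xi\|^2$. Likewise, $\langle\xi,T\xi\rangle\le\frac12\|\xi+V^*\xi\|^2=2\|(\1-X)^*\xi\|^2$.
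\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}(b)]
The tests will ignore letters outside the support of $P$, so in this proof $x$ ranges over that support. Fix small $\delta,\eta>0$. A \emph{label} is either a channel $W\in\W$ or a state $\sigma\ge\eta\1$. Its cost at $Z=(Z_x)$ is
\[
c(W,Z):=\sum_xP(x)\log\|W_x^{-1/2}Z_x\|_2^2-a(W),\qquad
c(\sigma,Z):=\sum_xP(x)\log\|Z_x\sigma^{-1/2}\|_2^2-R .
\]
Put $h_0:=\inf_Wc(W,\cdot)$, $h_1:=\inf_\sigma c(\sigma,\cdot)$ and $h:=\min\{h_0,h_1\}$. Let $U\le h$ be the function that Fact~\ref{fact:pol} associates with $h$ on the space of all tuples $Z$. Constants $K$ below may change from line to line, but do not depend on $n$, $W$, $\sigma$ or $Z$.

\medskip\noindent\emph{Step 1: regularity.}
All costs differ from the plurisubharmonic function $\sum_xP(x)\log\|Z_x\|_2^2$ by at most $K$. Hence so does $U$. On $\A$ we have $\|Z_x\|_2^2\ge1/d$. So $U$ is finite and plurisubharmonic on $\A$, and $O:=\{Z\in\A:U(Z)<0\}$ is bounded.

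Given $Z,Z'\in\A$, there are linear maps $L_x$ on $M_d$ with $L_xZ_x=Z_x'$ and $\|L_x-\mathrm{id}\|\le\sqrt d\,\|Z_x-Z_x'\|_2$. Applying them raises any cost, at any point, by at most $K|Z-Z'|$. They also map discs centered at $Z$ to discs centered at $Z'$. Therefore $h_0$, $h_1$ and $U$ are Lipschitz on $\A$.

\medskip\noindent\emph{Step 2: separation.}
A \emph{labeling} $\lambda$ is a measurable map from $\T$ to the labels with finitely many values. Labelings carry the same distance as schedules. Erasing the state labels gives a schedule $\omega_\lambda$. For a bounded holomorphic $f=(f_x)$, put
\[
J(\lambda,f):=\int c(\lambda(t),f(t))\dd t .
\]
We claim that
\begin{equation}\label{eq:FJ}
F(\omega_\lambda)\le J(\lambda,f)\qquad\text{whenever }f(0)\in\A .
\end{equation}
Let $u_x$ be the factors for $\omega_\lambda$. Let $v$ be a factor with $v^*v=\1$ on $I$ and $v^*v=\lambda(t)$ off $I$. Put $g_x=u_x^{-1}f_xv^{-1}$. Subharmonicity gives
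\[
J(\lambda,f)+(1-\alpha)R+\int_Ia(W(t))\dd t=\sum_xP(x)\int\log\|g_x\|_2^2\dd t\ge\sum_xP(x)\log\|g_x(0)\|_2^2 .
\]
Moreover, with $\sigma$ from Lemma~\ref{lemm:interp},
\[
1=|\Tr f_x(0)|^2\le\|g_x(0)\|_2^2\,\|v(0)u_x(0)\|_2^2\le\|g_x(0)\|_2^2\,\Tr[G_x(\omega_\lambda)\sigma^{1-\alpha}].
\]
This proves \eqref{eq:FJ}.

For $Z\in\A$, let $\mathcal L(Z)$ be the set of labelings $\lambda$ with $J(\lambda,f)<0$ for some $f$ centered at $Z$. This set has three properties.
\begin{enumerate}[(i)]
\item It is nonempty for $Z\in O$. Indeed, take a disc $f$ with $\int h\circ f<0$. The function $h\circ f$ is the infimum of the costs of countably many labels, and by monotone convergence finitely many already give a negative integral.
\item For fixed $\lambda$, the condition $\lambda\in\mathcal L(Z)$ is open in $Z$. This follows by translating $f$ and using Fatou's lemma.
\item It is path connected. This is Lemma~\ref{lemm:connected} in the Appendix.
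\end{enumerate}
Suppose that a component of $O$ meets both $\{h_0<0\}$ and $\{h_1<0\}$, and join the two sets by a curve in $O$. By (i)--(iii), the union of the sets $\mathcal L(Z)$ along the curve is path connected. Using constant discs at the endpoints, it contains a constant channel labeling and a constant state labeling. By \eqref{eq:FJ}, we obtain a path of schedules with $F<0$, contrary to admissibility. So no component of $O$ meets both sets.

\medskip\noindent\emph{Step 3: a polynomial.}
Define $\chi:=\min\{1,-U/\delta\}$ on the components of $O$ that meet $\{h_1<0\}$, and $\chi:=0$ on the rest of $\A$. This function is Lipschitz and has compact support. It equals $0$ where $h_0<0$, it equals $1$ where $h_1\le-\delta$, and $\bar\partial\chi=0$ almost everywhere on $\{U<-\delta\}$.

Put $\ell=(1-\delta)n$ and identify $\A$ with $\mathbb C^N$. Fact~\ref{fact:hor} gives $w$ with
\[
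\bar\partial w=\bar\partial\chi,\qquad\int|w|^2\e^{-\ell U}(1+|Z|^2)^{-2}\le K\e^{\ell\delta}.
\]
Thus $p:=\chi-w$ is entire. We have $\chi^2\le\e^{\ell h_0}$, $(1-\chi)^2\le\e^{\ell(h_1+\delta)}$ and $U\le\min\{h_0,h_1\}$. The mean value inequality on balls of radius $1/\ell$, together with Step 1, now yields
\[
|p|^2\le K_n(1+|Z|^2)^2\e^{\ell h_0},\qquad|1-p|^2\le K_n(1+|Z|^2)^2\e^{\ell h_1},\qquad K_n:=Kn^{2N}\e^{n\delta}.
\]

For large $n$ we have $n_x\ge\ell P(x)+2$. On $\A$ we have $1+|Z|^2\le K\prod_x\|Z_x\|_2^2$. Also, $\|W_x^{-1/2}Z_x\|_2$ and $\|Z_x\sigma^{-1/2}\|_2$ are both at least $\max\{1,\|Z_x\|_2\}$. After enlarging $K$, it follows that on $\A$
\begin{equation}\label{eq:polybounds}
|p(Z)|^2\le K_n\e^{-\ell a(W)}\prod_x\|W_x^{-1/2}Z_x\|_2^{2n_x},\qquad
|1-p(Z)|^2\le K_n\e^{-\ell R}\prod_x\|Z_x\sigma^{-1/2}\|_2^{2n_x}
\end{equation}
for all labels. In particular, $p$ is a polynomial of degree at most $n_x$ in the block $Z_x$.

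\medskip\noindent\emph{Step 4: a test.}
Homogenize $p$ to degree $n_x$ in each block, using the factors $\Tr Z_x$. The result is $\Tr[XZ_\bx]$, for an operator $X$ that commutes with the permutations fixing $\bx$. The homogenization of $1-p$ is $\Tr[(\1-X)Z_\bx]$. By homogeneity and density, both satisfy \eqref{eq:polybounds} for all tuples $Z$.

Let $Y_x$ be independent and uniform on the unit sphere of $(M_d,\|\cdot\|_2)$. The average of the rank-one projections onto the vectors $Y_\bx$ is $D^{-1}$ times the projection onto $\bigotimes_x\mathrm{Sym}^{n_x}(M_d)$, where $D\le(n+1)^{d^2|\X|}$ is the dimension of that space. Substituting $Z_x=W_x^{1/2}Y_x$ and $Z_x=Y_x\sigma^{1/2}$, respectively, and averaging, we get
\[
\|XW_\bx^{1/2}\|_2^2\le DK_n\e^{-\ell a(W)},\qquad\|(\sigma^{1/2})^{\otimes n}(\1-X)\|_2^2\le DK_n\e^{-\ell R}.
\]
Lemma~\ref{lemm:graph} gives a test whose two errors are at most twice these bounds. An arbitrary state $\sigma$ is at most $(1-d\eta)^{-1}$ times the label $(1-d\eta)\sigma+\eta\1$. Hence \eqref{eq:test} holds with right-hand sides $\e^{O(\delta+\eta)n+o(n)}$. Letting $\delta$ and $\eta$ tend to zero slowly with $n$ finishes the proof.
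\end{proof}

\section{The Reliability Function}\label{sec:reliability}

We can now state the coding theorems. Both assume \eqref{eq:kappa}.

\begin{theo}[Reliability of a Compound Channel]\label{theo:main}
For every $R>0$,
\[
\Er(R)\le\liminf_{n\to\infty}-\frac1n\log\eps^\star(n,R)\le\limsup_{n\to\infty}-\frac1n\log\eps^\star(n,R)\le\Esp(R).
\]
For constant composition codes whose compositions tend to $P$, the same holds with $\Er(R,P)$ and $\Esp(R,P)$. Moreover, $\Er(R,P)=\Esp(R,P)$ whenever $\Esp(R,P)\le2(d\kappa R)^2$. In particular,
\[
\lim_{n\to\infty}-\frac1n\log\eps^\star(n,R)=\max_P\ \inf_\gamma\ \sup_{\omega\in\gamma}\left\{E_0^{\mathtt a}(s_\omega,P;W^\omega)-s_\omega R\right\}
\]
at every rate with $(C-R)\log(1/\kappa)\le2d^2\kappa^2R^3$. If $C>0$, these rates include an interval $[R_0,C]$ with $R_0<C$.
\end{theo}

\begin{theo}[Simultaneously Achievable Exponents]\label{theo:profile}
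Let $R>0$, and let $a$ be a profile.
\begin{enumerate}[(a)]
\item If $a$ is achievable at rate $R$, then $(a,R,P)$ is admissible for some $P$.
\item If $(a-\delta,R+\delta,P)$ is admissible for every $\delta\ge0$, then $a$ is achievable at rate $R$ by constant composition codes with any prescribed types $P_n\to P$.
\item If $0\le a\le2(d\kappa R)^2$, then $a$ is achievable at rate $R$ if and only if $(a,R,P)$ is admissible for some $P$.
\end{enumerate}
\end{theo}

\begin{remark}
The explicit interval is only a sufficient condition. The reliability is determined at every rate where $\Er(R)=\Esp(R)$. For a single channel, concavity of $E_0^{\mathtt a}$ turns \eqref{eq:Er} into the maximum of $E_0^{\mathtt a}(s,P;W)-sR$ over $0\le s\le1$. For full-rank outputs we thus recover the results of \cite{Ren25,LY25,CL25}, down to the usual critical rate.
\end{remark}

\begin{remark}
If all the states $W_x$ commute, then \eqref{eq:Esp} equals \eqref{eq:classical}. One inequality is Proposition~\ref{prop:basic}(a). For the other, apply Proposition~\ref{prop:test}(a) to the test that accepts when the empirical mutual information is at least $R$.
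\end{remark}

\subsection{Random coding by joint types}
Fix a type class in $\X^n$. Let $A_\bx>0$, for $\bx$ in this class, be operators on $\mathcal H^{\otimes n}$ that are \emph{covariant}: permuting $\bx$ permutes the tensor factors of $A_\bx$. Let $S_{\bx,i}$ be the spectral projection of $A_\bx$ for the interval $(2^{i-1},2^i]$. Suppose that $L$ of these projections are nonzero. Put
\[
\mu_{ij}:=2^i\Tr[S_{\bx,i}Q_j],\qquad\nu_{ij}:=D_j^{-1}\Tr[S_{\bx,i}Q_j].
\]
These numbers do not depend on $\bx$. They play the roles of the probability of a joint type and of the chance that an independent codeword has that joint type with the output.

\begin{prop}[Random Coding Bound]\label{prop:rcu}
For every $M$, there are $M$ codewords in the type class and a POVM with
\[
\frac1M\sum_m\Tr[A_{\bx(m)}(\1-\Lambda_m)]\le16L^2(n+1)^d\,\Theta,\qquad\Theta:=\max_{i,j}\mu_{ij}\min\{1,M\nu_{ij}\}.
\]
\end{prop}

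The decoder tests eigenspaces in decreasing order of their eigenvalues, as in \cite{Li16,CL26}. The additional step is to remove from each eigenspace the Young diagrams on which the union bound would exceed one.

\begin{proof}
Let $\Gamma_i$ be the sum of the $Q_j$ with $M\nu_{ij}\le1$. Then
\[
B_i:=2^i\Tr[S_{\bx,i}(\1-\Gamma_i)]\le(n+1)^d\Theta .
\]
Let $\Pi_{\bx,i}$ be the spectral projection of $\Gamma_iS_{\bx,i}\Gamma_i$ for $[1/2,1]$. Thus $\Pi_{\bx,i}\le\Gamma_i$ and $\Pi_{\bx,i}\le2\Gamma_iS_{\bx,i}\Gamma_i$.

Draw the codewords independently and uniformly from the type class. Measure the projections $\Pi_{\bx(m),i}$ one after another, in decreasing order of $i$, and output $m$ at the first success. We have $A_\bx\le\sum_i2^iS_{\bx,i}$. Apply \eqref{eq:union} to $\rho=2^iS_{\bx,i}$, where $\bx=\bx(m)$. Three kinds of terms appear.

\emph{The correct projection.} Let $c$ run over the nonzero eigenvalues of $\Gamma_iS_{\bx,i}\Gamma_i$. There are at most $\Tr S_{\bx,i}$ of them, so
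\[
\sum_{c<1/2}c\le\sum_c(1-c)\le\Tr[S_{\bx,i}(\1-\Gamma_i)].
\]
Hence $2^i\Tr[S_{\bx,i}(\1-\Pi_{\bx,i})]=B_i+2^i\sum_{c<1/2}c\le2B_i$.

\emph{The same codeword at a level $i'>i$.} Since $S_{\bx,i}S_{\bx,i'}=0$,
\[
2^i\Tr[S_{\bx,i}\Pi_{\bx,i'}]\le2^{i+1}\|S_{\bx,i}\Gamma_{i'}S_{\bx,i'}\|_2^2=2^{i+1}\|S_{\bx,i}(\1-\Gamma_{i'})S_{\bx,i'}\|_2^2\le2B_{i'} .
\]

\emph{Other codewords at a level $i'\ge i$.} The average of $S_{\bx',i'}$ over $\bx'$ is permutation invariant. On the range of $Q_j$ it therefore has the form $Y_j\otimes\1_{D_j}$, with $Y_j\ge0$ and $\Tr Y_j=\nu_{i'j}$. So it is at most $\sum_j\nu_{i'j}Q_j$. The expected contribution of all other codewords is then at most
\[
2\sum_{j:\,M\nu_{i'j}\le1}\mu_{ij}\,M\nu_{i'j}.
\]
Each summand is at most $\Theta$. Indeed, if $\nu_{i'j}\le\nu_{ij}$, then $M\nu_{i'j}\le\min\{1,M\nu_{ij}\}$. Otherwise $\mu_{ij}\le\mu_{i'j}$, because $i\le i'$.

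Summing over $i$ and $i'$, and including the factor $4$ from \eqref{eq:union}, bounds the expected error by $16L^2(n+1)^d\Theta$. Some codebook does at least as well as the expectation.
\end{proof}

\subsection{The slope near capacity}
A good test survives the erasure of a small fraction of its input. This trades error exponent for rate.

\begin{lemm}[Puncturing]\label{lemm:puncture}
If $(a,R,P)$ is admissible and $0\le a\le2(d\kappa R)^2$, then $(a-\delta,R+\delta,P)$ is admissible for every $\delta>0$.
\end{lemm}
\begin{proof}
Take tests $T_n$ from Proposition~\ref{prop:test}(b). Put $\epsilon=\delta/(R+\delta)$, and write $\rho^\epsilon:=(1-\epsilon)\rho+\epsilon\1/d$.

The states $W_x^\epsilon$ and $W_x$ commute. Their likelihood ratio is $1+\epsilon Y$, where $Y=W_x^{-1}/d-\1$ has mean zero in the state $W_x$ and spectrum in an interval of length at most $1/(d\kappa)$. By Hoeffding's lemma, the moment of order $\beta\ge1$ of this ratio is at most $\exp(\beta^2\epsilon^2/(8d^2\kappa^2))$. If a test $S$ satisfies $\Tr[W_\bx S]\le\e^{-nb}$ with $b\ge0$, then H\"older's inequality in a common eigenbasis gives
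\[
-\frac1n\log\Tr[W_\bx^\epsilon S]\ge\sup_{\beta\ge1}\left\{\Big(1-\frac1\beta\Big)b-\frac{\beta\epsilon^2}{8d^2\kappa^2}\right\}.
\]
Take $\beta=d\kappa\sqrt{8b}/\epsilon$. The left side is then at least $b-\epsilon\sqrt{b/2}/(d\kappa)$. If this $\beta$ is less than one, the same bound holds because it is nonpositive. Our assumption gives $\epsilon\sqrt{a/2}/(d\kappa)\le\epsilon R\le\delta$. Hence, uniformly in $W$,
\[
\Tr[W_\bx^\epsilon(\1-T_n)]\le\e^{-n(a(W)-\delta)_++o(n)}.
\]

Let $k_x=\epsilon n_x+O(1)$ be a mode of the binomial distribution with parameters $(n_x,\epsilon)$. Define a test $T'$ on $n'=n-\sum_xk_x$ systems as follows. Insert maximally mixed states in $k_x$ uniformly chosen positions of each letter $x$, and then apply $T_n$. Under independent erasures with probability $\epsilon$, these erasure counts occur with probability at least $(n+1)^{-|\X|}$. So, for the shortened word $\bx'$,
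\begin{align*}
\Tr[W_{\bx'}(\1-T')]&\le(n+1)^{|\X|}\Tr[W^\epsilon_\bx(\1-T_n)],\\
\Tr[\sigma^{\otimes n'}T']&\le(n+1)^{|\X|}\Tr[(\sigma^\epsilon)^{\otimes n}T_n].
\end{align*}
The type of $\bx'$ tends to $P$. Also $n'\le n$ and $nR=n'(R+\delta)+O(1)$. Proposition~\ref{prop:test}(a) now applies to $(a-\delta,R+\delta,P)$.
\end{proof}

\subsection{Proofs of the coding theorems}

\begin{proof}[Proof of Theorem~\ref{theo:profile}]
(a) Let codes satisfy \eqref{eq:achievable}, possibly only along a subsequence. Keep the codewords of the most frequent type $P_n$. This divides the size by at most $(n+1)^{|\X|}$. It multiplies the error on each $W$ by at most the same factor. Pass to a subsequence with $P_n\to P$.

Permute the tensor factors of each remaining $\Lambda_m$ so that its codeword becomes one fixed word $\bx$, and let $T_n$ be the average of the resulting operators. Then $\Tr[W_\bx(\1-T_n)]$ is the error of the subcode on $W$. Since $\sigma^{\otimes n}$ is permutation invariant, $\Tr[\sigma^{\otimes n}T_n]$ is at most the reciprocal of the size of the subcode. Proposition~\ref{prop:test}(a) shows that $(a,R,P)$ is admissible.

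\medskip
(b) Partition $\W$ into polynomially many cells, within which the states $W_x$ vary by at most $\kappa/n$ in operator norm. From each cell choose a channel at which $a$ is within $1/n$ of its supremum over the cell. Let $\W_n$ be the set of chosen channels, and put
\[
A_\bx:=\sum_{W\in\W_n}\e^{na(W)}W_\bx .
\]
Within a cell we have $W_x\le(1+1/n)W'_x$. Therefore $\e^{na(W)}W_\bx\le\e^2A_\bx$ for every $W\in\W$. The family $A_\bx$ is covariant. Its eigenvalues and its trace lie between $\e^{-Kn}$ and $\e^{Kn}$ for a constant $K$, so $L=O(n)$. By Proposition~\ref{prop:rcu} with $M=\lceil\e^{nR}\rceil$, it suffices to prove that $\Theta\le\e^{o(n)}$.

For any test $T$, we use the decomposition behind the Nussbaum--Szko\l a bound \cite{NS09}:
\begin{align*}
\Tr[S_{\bx,i}Q_j]&=\|Q_jS_{\bx,i}\|_2^2\le2\|Q_jT\|_2^2+2\|(\1-T)S_{\bx,i}\|_2^2\\
&\le2\Tr[Q_jT]+2^{2-i}\Tr[A_\bx(\1-T)].
\end{align*}
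Fix $\delta\ge0$, and take the test that Proposition~\ref{prop:test}(b) provides for $(a-\delta,R+\delta,P)$. Divide by the left side and use \eqref{eq:definetti}. For all pairs with $\mu_{ij}>0$ we obtain, uniformly in $(i,j)$,
\begin{equation}\label{eq:dichotomy}
1\le\e^{o(n)}\left(\frac{\e^{-n\delta}}{M\nu_{ij}}+\frac{\e^{n\delta}}{\mu_{ij}}\right).
\end{equation}

Fix $\zeta>0$. Pairs with $\mu_{ij}<\e^{n\zeta}$ contribute at most $\e^{n\zeta}$ to $\Theta$. For any other pair, choose $\delta\in\{0,\zeta,2\zeta,\dots\}$ with
\[
\e^{n(\delta+\zeta)}\le\mu_{ij}<\e^{n(\delta+2\zeta)}.
\]
Only finitely many $\delta$ occur, since $\mu_{ij}\le2\e^{Kn}$. The second term in \eqref{eq:dichotomy} is then exponentially small. Hence $M\nu_{ij}\le\e^{-n\delta+o(n)}$, and $\mu_{ij}M\nu_{ij}\le\e^{2n\zeta+o(n)}$. As $\zeta$ is arbitrary, $\Theta\le\e^{o(n)}$.

\medskip
(c) Combine (a) and (b) with Lemma~\ref{lemm:puncture}.
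\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
We use constant profiles and \eqref{eq:constant}. If $a<\Er(R,P)$, then $(a-\delta,R+\delta,P)$ is admissible for all $\delta\ge0$. Theorem~\ref{theo:profile}(b) gives the lower bounds.

Suppose that codes have worst-case error at most $\e^{-na}$ along a subsequence. The proof of Theorem~\ref{theo:profile}(a) gives $a\le\Esp(R,P)$, where $P$ is a limit of their most frequent types. This proves the upper bounds.

Next suppose that $0<\Esp(R,P)\le2(d\kappa R)^2$. For $0\le a<\Esp(R,P)$, Lemma~\ref{lemm:puncture} gives $\Esp(R+\delta,P)\ge a-\delta$ for all $\delta>0$. Thus $\Er(R,P)=\Esp(R,P)$. If $\Esp(R,P)=0$, the equality follows from nonnegativity. Finally, Proposition~\ref{prop:basic}(b) shows that the stated condition on $R$ implies $\Esp(R,P)\le2(d\kappa R)^2$ for all $P$, and Proposition~\ref{prop:basic}(c) shows that the maximum over $P$ is attained.
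\end{proof}

\section{Application to a Family of Two Channels}\label{sec:application}

The possibility of a loss from universality was discovered in \cite{WHMC26}. Formula \eqref{eq:main} shows that very little uncertainty is enough to cause it.

Let $W$ have faithful outputs, and let $0<R<I(P,W)$. Put $E:=\Esp(R,P;W)>0$. By the saddle-point theorem of \cite{CHT19}, there is a unique saddle point $(\alpha_\star,\sigma)$ for \eqref{eq:known}, with $0<\alpha_\star<1$ and $\sigma$ faithful. The state $\sigma$ is the Augustin mean of order $\alpha_\star$. The saddle-point property says that
\[
F_0(\alpha):=-\sum_xP(x)\log\Tr[W_x^\alpha\sigma^{1-\alpha}]-(1-\alpha)R-\alpha E\le0\quad\text{on }[0,1],\qquad F_0(\alpha_\star)=0 .
\]

\begin{prop}[Loss from Two Nearby Rotations]\label{prop:two}
Suppose that $\sigma$ does not commute with $W_x$ for some $x$ with $P(x)>0$. Let $H=\sigma^{1-\alpha_\star}$, and let $\W=\{W^+,W^-\}$, where $W^\pm_x=\e^{\pm\ii\phi H}W_x\e^{\mp\ii\phi H}$. There is $c>0$ such that, for all sufficiently small $\phi>0$,
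\[
\Esp(R,P)\le E-c\phi ,
\]
although $\Esp(R,P;W^+)=\Esp(R,P;W^-)=E$.
\end{prop}
\begin{proof}
The last assertion is unitary invariance. Fix a measurable sign function $\varsigma:\T\to\{+1,-1\}$, to be chosen below. Let $\omega_\alpha$ use the channel $W^{\varsigma(t)}$ on $I=[0,\alpha)$. As $\alpha$ decreases from $1$ to $0$, these schedules form a path.

Write $k_I=1+\ii y_\alpha(t)$ on $I$, and put $u_x=W_x^{k_I/2}$. The function $A_x$ that defines $G_x(\omega_\alpha)$ equals $u_x(\1+\phi B_x+O(\phi^2))u_x^*$. Here $B_x=0$ off $I$, and
\[
B_x(t)=\varsigma(t)\,W_x^{-(1+\ii y_\alpha(t))/2}\,\ii[H,W_x]\,W_x^{-(1-\ii y_\alpha(t))/2}\qquad\text{on }I.
\]
Lemma~\ref{lemm:G}(a) and (b) give, uniformly in $\alpha$,
\[
G_x(\omega_\alpha)=W_x^{\alpha/2}\Big(\1+\phi\int B_x\dd t+O(\phi^2)\Big)W_x^{\alpha/2}.
\]
Use $\sigma$ in the infimum that defines $\Phi$. For the constant profile $E$, we obtain
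\[
F(\omega_\alpha)\le F_0(\alpha)-\phi\,\Delta(\alpha)+O(\phi^2),\qquad\Delta(\alpha):=\int_0^\alpha\varsigma(t)\,g_\alpha(y_\alpha(t))\dd t,
\]
where $g_\alpha$ is the real function
\[
g_\alpha(y):=\sum_xP(x)\frac{\Tr\big[\sigma^{1-\alpha}W_x^{(\alpha-1-\ii y)/2}\,\ii[H,W_x]\,W_x^{(\alpha-1+\ii y)/2}\big]}{\Tr[W_x^\alpha\sigma^{1-\alpha}]}.
\]
The function $\Delta$ is bounded, and it is continuous on $(0,1)$ by dominated convergence.

Let $W_x=\sum_kw_k\Pi_k$ be the spectral decomposition. At $\alpha=\alpha_\star$, the numerator above is
\[
\ii\sum_{k,l}(w_l-w_k)(w_kw_l)^{(\alpha_\star-1)/2}\,\|\Pi_kH\Pi_l\|_2^2\,(w_l/w_k)^{\ii y/2}.
\]
Terms with the same frequency have the same sign, also for different $x$. By hypothesis, some term is nonzero. So the analytic function $g_{\alpha_\star}$ is not identically zero. The function $y_{\alpha_\star}$ is the conjugate function of the indicator of an arc, and is continuous and strictly monotone on that arc. Choosing $\varsigma$ there as the sign of $g_{\alpha_\star}\circ y_{\alpha_\star}$ therefore gives $\Delta(\alpha_\star)>0$.

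The function $F_0$ is concave and analytic, with $F_0(0)=-R<0$. Hence $\alpha_\star$ is its only zero. Near $\alpha_\star$ the term $-\phi\Delta$ is at most a negative multiple of $\phi$, and away from $\alpha_\star$ the function $F_0$ is bounded above by a negative constant. Thus $F(\omega_\alpha)\le-c\phi$ for all $\alpha$ when $\phi$ is small. The ratio in \eqref{eq:Esp} equals $E+F(\omega_\alpha)/\alpha\le E-c\phi$.
\end{proof}

\begin{remark}
Above the critical rate of $(W,P)$, each of the two channels alone has exponent $E$ for codes of composition $P$. By Theorem~\ref{theo:main}, no such code attains $E$ on both. If $P$ is the only maximizer of $\Esp(R,\cdot\,;W)$, then Proposition~\ref{prop:basic}(a) and (c) extend the strict loss to arbitrary codes.

For an example of the noncommutation hypothesis, take a faithful qubit state $W_0$ with unequal diagonal entries and a nonzero off-diagonal entry. Let $W_1$ be its conjugate by $\mathrm{diag}(1,-1)$, and let $P$ be uniform. By uniqueness $\sigma$ is diagonal, so it is proportional to $\mathrm{diag}(W_0^{\alpha_\star})^{1/\alpha_\star}$. This matrix is not scalar, and hence does not commute with $W_0$.
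\end{remark}

\section{Conclusions and Open Problems}\label{sec:conclusions}

For compound classical-quantum channels with uniformly full-rank outputs, the high-rate reliability is given by the Augustin information of channels obtained by spectral factorization, optimized along paths. The same construction decides which small channel-dependent exponents can be met by one code. The following questions are not settled here.
\begin{itemize}
\item Does the sphere-packing bound hold for singular output states, with $\Esp$ defined as a limit over full-rank approximations? Our converse and our estimate of the slope both use \eqref{eq:kappa}.
\item The optimization in \eqref{eq:main} involves only $d\times d$ matrices, but it is infinite-dimensional. How many arcs does a nearly optimal schedule need?
\item Is $\Er(R,P)$ the exact exponent of the random constant composition ensemble at low rates? The reliability function itself is unknown at low rates even for a single classical channel.
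\end{itemize}

\appendix
\section{Connectedness of the Set of Labelings}

We use the notation from the proof of Proposition~\ref{prop:test}(b). The argument joins two discs at their common center and moves the harmonic measure from one to the other. Gluing constructions of this kind are familiar from the theory of envelopes of holomorphy; compare \cite{Jor09}.

\begin{lemm}[Connectedness]\label{lemm:connected}
For every $Z\in\A$, the set $\mathcal L(Z)$ is path connected.
\end{lemm}
\begin{proof}
Let $J(\lambda,f)<0$ and $J(\lambda',g)<0$, where $f(0)=g(0)=Z$. By Fatou's lemma, $J(\lambda,\cdot)$ is upper semicontinuous under bounded almost everywhere convergence. Replacing $f(z)$ by $f(rz)$ with $r$ close to one, and likewise for $g$, we may assume that both are holomorphic near the closed disc.

Let $\Sigma$ be the finite set of values of $\lambda$ and $\lambda'$, and let $h_\Sigma$ be the minimum of their costs. The function $h_\Sigma\circ f:\T\to[-\infty,\infty)$ is continuous and has negative integral. So there is a real trigonometric polynomial $b>h_\Sigma\circ f$ with $\int b<0$. Let $k$ be a polynomial with $k(0)=0$ and $2\operatorname{Re}k=b-\int b$ on $\T$. Multiplying $f$ by $\e^{-k}$ changes neither $f(0)$ nor $J(\lambda,f)$, and it makes $h_\Sigma\circ f<0$ everywhere on $\T$. Do the same for $g$.

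For $0\le\tau\le1$ and small $\epsilon>0$, let $k_\tau:=k_{[0,\tau)}$ and put
\[
f_\tau(z):=f\big(z\,\epsilon^{k_\tau(z)}\big)+g\big(z\,\epsilon^{1-k_\tau(z)}\big)-Z .
\]
These discs are uniformly bounded and centered at $Z$. At almost every boundary point, one of the two arguments has modulus $1$ and the other has modulus $\epsilon$. So the boundary values lie within $O(\epsilon)$ of $f(\T)\cup g(\T)$, which is a compact subset of the open set $\{h_\Sigma<0\}$. Moreover, $f_0\to f$ and $f_1\to g$ uniformly as $\epsilon\to0$. We can therefore fix $\epsilon$ so that $\int h_\Sigma\circ f_\tau<0$ for all $\tau$, and so that $J(\lambda,f_0)<0$ and $J(\lambda',f_1)<0$.

Let $\mathcal B_\tau\subset\mathcal L(Z)$ be the set of $\Sigma$-valued labelings $\mu$ with $J(\mu,f_\tau)<0$. It contains the labeling that chooses a cheapest label at every point. Any other member can be changed into that one along a growing arc, without increasing $J$. So $\mathcal B_\tau$ is nonempty and path connected.

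If $\tau'\to\tau$, then $f_{\tau'}\to f_\tau$ almost everywhere. Hence, for fixed $\mu$, the condition $\mu\in\mathcal B_\tau$ is open in $\tau$. Since $[0,1]$ is connected, $\bigcup_\tau\mathcal B_\tau$ is path connected. It contains $\lambda$ and $\lambda'$.
\end{proof}

\end{document}
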